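\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\journal{}
\makeatletter
\def\ps@pprintTitle{}
\makeatother

\begin{document}
\begin{frontmatter}
\title{A short proof of the efficiency bound for difference-in-differences
under partial interference with incremental propensity score policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

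\begin{abstract}
This paper gives a short proof of the theorem of Li and Matsushita (2026) on
the efficient influence functions of direct and spillover effects on the
treated under a cluster incremental propensity score (CIPS) policy. We write
the numerator of either effect as one weighted sum of outcome regressions. Its
influence function then consists of a weighted residual and the tangent plane
of the weight, evaluated at the observed treatment vector. Because a tangent
plane is affine, a one-line bias identity reduces pathwise differentiation to
the quotient rule for ordinary means, and an explicit tilt establishes
efficiency. The same identity yields the asymptotic theory of the cross-fitted
estimator and the results for a fixed type-B policy.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Difference-in-differences (DID) studies often follow people who share a
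household or a village, so that treating one person can change the outcomes of
others. Partial interference allows such spillovers inside a cluster and
excludes them between clusters \citep{hudgens2008}. In this setting,
\citet{li2026} define direct and spillover effects on the treated under a
policy that multiplies each peer's odds of treatment by $\delta$. Their main
theorem gives the efficient influence function (EIF) and the efficiency bound
for each effect, extending the no-interference result of \citet{santanna2020}.
The calculation is involved because the unknown propensity scores determine
both the policy and the treated population. Treatments are also conditionally
independent within clusters, so the model is restricted and an influence
function need not be efficient.

This paper proves their theorem, with the same assumptions on the data
distribution, by a shorter route. We absorb the focal unit's propensity score,
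the peer policy and the signs of the causal contrast into a single weight
$v(q)$, where $q$ is the vector of propensity scores. The policy-average and
policy-estimation terms, which \citet{li2026} keep apart, then add up to the
tangent plane of $v$ at $q$, evaluated at the treatment vector $A$ and paired
with the outcome regressions. This expression is affine in $A$.

That observation shortens the argument in three places. First, the conditional
mean of an affine function is found by substitution under any law. The
resulting identity lets us hold the nuisance functions at their true values
when differentiating the estimand, so only ordinary means have to be
differentiated. Second, tilting a product of Bernoulli laws by the exponential
of an affine function gives another product. This proves efficiency without
computing the tangent space. Third, the identity that gives the derivative also
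bounds the bias of the cross-fitted estimator, which removes the need for a
second calculation.

The argument draws on two bodies of work. One concerns estimands whose weights
depend on the propensity score. \citet{crump2006} and \citet{wang2025} study
efficiency for weighted average treatment effects, where the derivative of the
weight appears multiplied by the treatment residual. Such a term also arises
for the incremental interventions of \citet{kennedy2019} and for the smooth
policies of \citet{schmidt2026}. Closest to our representation,
\citet{lee2025} introduce the CIPS policy and treat many clustered estimands
together by writing them as weighted sums of regressions. We apply their device
to the numerator of an effect on the treated.

The other concerns the verification of influence functions. That a second-order
expansion implies pathwise differentiability, under regularity conditions, is a
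known principle; see \citet{kennedy2022} and \citet{kbw2023}.
\citet{chen2026} prove a general theorem of this kind for Neyman orthogonal
moments, and \citet{luedtke2024} develops a chain rule for statistical
functionals. We follow the principle but invoke none of these results. The
estimands, theorems and estimator below are those of \citet{li2026}; our
contribution is the proof.

Sections~\ref{sec:setup} and~\ref{sec:identification} recall the model and its
identification. Section~\ref{sec:efficiency} states the efficiency theorem and
the limit theory, and Section~\ref{sec:discussion} comments on the scope of the
argument. The symbols are listed in \ref{app:notation}, and all proofs are in
\ref{app:proofs}.

\section{Set-up}
\label{sec:setup}

\subsection{Data structure}

We observe $M$ independent clusters $O_1,\dots,O_M$ with common law $\Prob$. A
generic cluster $O$ has size $N\le n_{\max}$, covariates $X$, treatments
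$A\in\{0,1\}^N$, and outcomes $(Y_{j1},Y_{j2})$ for units $j=1,\dots,N$.
Treatment takes place between the two periods. Write
\[
\Delta Y_j=Y_{j2}-Y_{j1},\qquad Z=(X,N),\qquad I_n=\one\{N=n\},\qquad
\E_n=\E[\,\cdot\mid N=n].
\]
Sizes of probability zero are removed from the sample space. For a focal unit
$j$ in a cluster of size $n$, an assignment is written $a=(a_j,b)$, where
$b=a_{-j}\in\{0,1\}^{n-1}$ lists the treatments of the peers. We suppress $j$,
$n$ and $X$ when they are clear. For vectors, $|\cdot|$ is the $\ell_1$ norm
and $\langle\cdot,\cdot\rangle$ is the usual inner product.

\subsection{Potential outcomes and the CIPS policy}

Let $Y_{j1}(a)$ and $Y_{j2}(a)$ be the potential outcomes under the cluster
assignment $a$. Put $q_k=\Prob(A_k=1\mid Z)$ and $q=(q_1,\dots,q_n)$.
Treatments are independent given $Z$, that is,
\begin{equation}\label{eq:CI}
f_a:=\Prob(A=a\mid Z)=\prod_{k=1}^n q_k^{a_k}(1-q_k)^{1-a_k}.
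\end{equation}
For a fixed $\delta\in(0,\infty)$, the CIPS policy draws the peer configuration
$b$ with probability
\begin{equation}\label{eq:policy}
\pi_b(q)=\prod_{k\ne j}q_{k,\delta}^{b_k}(1-q_{k,\delta})^{1-b_k},
\qquad q_{k,\delta}=\frac{\delta q_k}{\delta q_k+1-q_k}.
\end{equation}

\subsection{The causal estimands}

The conditional direct and spillover effects on the treated are
\begin{align*}
\theta_b^{DATT}&=\E[Y_{j2}(1,b)-Y_{j2}(0,b)\mid A=(1,b),Z],\\
\theta_b^{SATT}&=\E[Y_{j2}(0,b)-Y_{j2}(0,\zero)\mid A=(1,b),Z].
\end{align*}
A formula without the label $DATT$ or $SATT$ applies to either effect. The
unit-level, size-specific and overall policy effects are
\begin{equation}\label{eq:tau}
\tau_j(n)=\E_n\Bigl[\sum_b\pi_b(q)\theta_b\Bigm|A_j=1\Bigr],\qquad
\bar\tau(n)=\frac1n\sum_{j=1}^n\tau_j(n),\qquad
\tau=\E[\bar\tau(N)].
\end{equation}

\subsection{Relation to the literature}

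The proof in \citet{li2026}, which adapts that of \citet{lee2025}, is the only
earlier proof of Theorem~\ref{thm:eif} that we know.
Table~\ref{tab:compare} sets the two arguments side by side. Our
Lemma~\ref{lem:bias} is a condensed form of the bias bound in Lemma~3 of
\citet{li2026}, which they use only for estimation. Here it proves the
efficiency theorem as well.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}lYY@{}}
\toprule
Task & \citet{li2026} & This paper\\
\midrule
Pathwise derivative
& Score decomposition, reduced scores, two representer identities, and four
derivative terms for each effect
& Lemma~\ref{lem:bias} and derivatives of ordinary means
(Lemma~\ref{lem:mean}), for both effects at once\\
Random cluster size & Separate step with a size score
& One of the ordinary means\\
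Efficiency & Tangent space computed, membership checked by blocks
& An explicit tilt\\
Bias of the estimator & New calculation of outcome and policy remainders
& Lemma~\ref{lem:bias} again\\
Type-B policy & Further derivation & The case of linear $v$\\
\bottomrule
\end{tabularx}
\end{table}

The general results cited in Section~\ref{sec:intro} would leave work to do.
Theorem~1 of \citet{chen2026} asks for a bounded moment function, a dense family
of smooth submodels and a Hellinger--Lipschitz bound, and it does not decide
efficiency in a restricted model. The chain rule of \citet{luedtke2024} rests
on a differentiability theorem for each Hilbert-valued component, including the
conditional means. Our proof never differentiates a conditional mean.

\section{Identification}
\label{sec:identification}

For each $(j,n)$, collect the regressions $m_a=\E[\Delta Y_j\mid A=a,Z]$ in a
vector $m$ indexed by $a\in\{0,1\}^n$. Set $p_j=\E_n[A_j]$ and
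\[
d_b^{DATT}=m_{(1,b)}-m_{(0,b)},\qquad
d_b^{SATT}=m_{(0,b)}-m_{(0,\zero)},\qquad
H_j=\sum_b\pi_b(q)\,d_b .
\]
Write $D_j(a)=Y_{j2}(a)-Y_{j1}(0,\zero)$ for the potential change in the
outcome.

\begin{asm}[Identification assumptions]\label{asm:id}
There are constants $c>0$ and $C_Y<\infty$ such that, for every $n$, $j$, $a$
and $b$:
\begin{enumerate}[label=(\roman*)]
\item (Consistency) $Y_{j1}=Y_{j1}(A)$ and $Y_{j2}=Y_{j2}(A)$.
\item (No anticipation) $Y_{j1}(a)=Y_{j1}(0,\zero)$.
\item (Conditional parallel trends)
\[
\E[D_j(0,b)\mid A=(1,b),Z]=\E[D_j(0,b)\mid A=(0,b),Z],
\]
and, for the spillover effect only,
\[
\E[D_j(0,\zero)\mid A=(1,b),Z]=\E[D_j(0,\zero)\mid A=(0,\zero),Z].
\]
\item (Overlap) $c\le q_j\le1-c$.
\item (Moments) $\E[\Delta Y_j^2\mid A,Z]\le C_Y$.
\end{enumerate}
\end{asm}

This is Assumption~1 of \citet{li2026} with its redundant clauses removed.
Under (ii) their condition CPT-S1 is the first equation in (iii), and their
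other moment conditions follow from (iv) and (v).

\begin{prop}[Identification]\label{prop:id}
Assumption~\ref{asm:id} implies $\theta_b=d_b$ and
\begin{equation}\label{eq:id}
\tau_j(n)=\E_n[q_jH_j]/p_j .
\end{equation}
\end{prop}

The proof is recalled in \ref{app:id}. From now on $\tau$ is the functional of
the observed-data law defined by \eqref{eq:id} and the two averages in
\eqref{eq:tau}.

\section{Semiparametric efficiency}
\label{sec:efficiency}

The model $\mathcal M_{NP}$ consists of the laws of $O$ that satisfy
\eqref{eq:CI} with $0<q_k<1$. A star marks a value at the true law $\Prob$, and
a subscript $t$ marks a value at $\Prob_t$. A \emph{regular submodel} with score
$S\in L_2(\Prob)$ is a path $\Prob_t$ in $\mathcal M_{NP}$, with
$\Prob_0=\Prob$ and densities $\rho_t$ relative to some measure $\lambda$, such
that as $t\to0$
\begin{equation}\label{eq:regular}
\frac{\sqrt{\rho_t}-\sqrt{\rho_0}}{t}\to\frac12S\sqrt{\rho_0}
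\ \text{ in }L_2(\lambda),\qquad
(\E_t+\E)\bigl[I_n(\Delta Y_j^2+|m_t|^2)\bigr]=O(1)
\end{equation}
for every $(j,n)$ and some version of $m_t$. The first condition is
differentiability in quadratic mean, and it implies $\E[S]=0$. The second takes
the place of the differentiation under the integral sign in \citet{li2026}.
Some condition of this type is needed even for the mean of an unbounded
variable. Ours holds, for instance, if Assumption~\ref{asm:id}(v) holds along
the path with a common constant. We do not require $q_t$ or $m_t$ to be
differentiable in $t$, nor overlap to be uniform along the path.

As usual, the EIF is the unique element $\varphi$ of the closed linear span of
the scores with $\partial_t\tau(\Prob_t)|_{t=0}=\E[\varphi S]$ for every regular
submodel. The efficiency bound is the supremum of the Cram\'er--Rao bounds
$\{\partial_t\tau(\Prob_t)|_{t=0}\}^2/\E[S^2]$; see
\citet[Chapter~25]{vdv1998}.

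Let $e_s(b)=\Prob(A_{-j}=b\mid A_j=s,Z)$, so that
\begin{equation}\label{eq:f}
f_{(1,b)}=q_j\,e_1(b),\qquad f_{(0,b)}=(1-q_j)\,e_0(b).
\end{equation}
With $\partial_k=\partial/\partial q_k$, the policy-estimation term is
\[
G_j=q_j\sum_b d_b\sum_{k\ne j}\partial_k\pi_b(q)\,(A_k-q_k),
\qquad
\partial_k\pi_b(q)=\pi_b(q)\frac{b_k-q_{k,\delta}}{q_k(1-q_k)},
\]
and the weighted residuals are
\begin{align*}
R_j^{DATT}&=\Bigl\{\frac{A_j}{e_1(A_{-j})}
-\frac{q_j}{1-q_j}\,\frac{1-A_j}{e_0(A_{-j})}\Bigr\}\,
\pi_{A_{-j}}(q)\,(\Delta Y_j-m_A),\\
R_j^{SATT}&=\frac{q_j}{1-q_j}\,\frac{1-A_j}{e_0(A_{-j})}\,
\bigl\{\pi_{A_{-j}}(q)-\one\{A_{-j}=\zero\}\bigr\}\,(\Delta Y_j-m_A).
\end{align*}
For either effect, define
\begin{equation}\label{eq:phij}
\varphi_j=\frac{A_j(H_j-\tau_j)+R_j+G_j}{p_j}.
\end{equation}
These are equations (22) and (23) of \citet{li2026}, with the common residual
factored out.

\begin{thm}[Efficiency under the CIPS policy; Theorem~1 of \citealp{li2026}]
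\label{thm:eif}
Let Assumption~\ref{asm:id} hold and fix $\delta\in(0,\infty)$. For both the
direct and the spillover effect, the EIF of $\tau$ in $\mathcal M_{NP}$ is
\begin{equation}\label{eq:eif}
\varphi^*=\frac1N\sum_{j=1}^N\varphi_j^*+\bar\tau^*(N)-\tau^*,
\end{equation}
and the efficiency bound is $\sigma^2=\E[(\varphi^*)^2]<\infty$. Moreover
$\E_n[\varphi_j^*]=0$, and $\varphi_j^*$ is the EIF of $\tau_j(n)$ for the law
of $O$ given $N=n$.
\end{thm}

The proof, in \ref{app:eif}, starts by regrouping \eqref{eq:phij}. The terms
$A_jH_j$ and $G_j$ seem to be weighted differently, one by $A_j$ and the other
by $q_j$. However, $H_j$ does not involve $q_j$, so with $m$ held fixed the
product rule gives
\begin{equation}\label{eq:merge}
A_jH_j+G_j=q_jH_j+\sum_{k=1}^n(A_k-q_k)\,\partial_k(q_jH_j).
\end{equation}
The summand $k=j$ accounts for conditioning on treatment, and the other
summands account for the policy.

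\begin{rem}[Efficiency under the type-B policy]\label{rem:B}
The proofs use only that $(\pi_b)_b$ is a probability vector that is twice
continuously differentiable in $(q_k)_{k\ne j}\in[0,1]^{n-1}$. They therefore
cover the type-B policy $\pi_b=\alpha^{|b|}(1-\alpha)^{n-1-|b|}$,
$\alpha\in[0,1]$. Its EIF is \eqref{eq:eif} with $G_j=0$.
\end{rem}

\subsection{Estimation and asymptotic properties}

Split the clusters at random into a fixed number of folds
$\mathcal I_1,\dots,\mathcal I_K$, so that the complement of each fold contains
at least a fixed positive fraction of the sample. On the complement of
$\mathcal I_\ell$, fit $(\widehat q,\widehat e,\widehat m)$ and compute
\[
\widehat p_j=\widehat\E_n[A_j],\qquad
\widehat\tau_j=\widehat\E_n[\widehat q_j\widehat H_j]/\widehat p_j ,
\]
where $\widehat\E_n$ averages over the training clusters of size $n$. The
estimate $\widehat e$ may be derived from $\widehat q$ or fitted separately, and
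$\widehat p_j$ may be truncated at the constant $c'$ below. Let
$\widehat\varphi_j$ be \eqref{eq:phij} at these estimates, and put
\begin{gather*}
\widehat\Gamma_\ell=\frac1N\sum_{j=1}^N(\widehat\tau_j+\widehat\varphi_j),\qquad
\widehat\tau=\frac1M\sum_{\ell}\sum_{i\in\mathcal I_\ell}
\widehat\Gamma_\ell(O_i),\\
\widehat V=\frac1M\sum_{\ell}\sum_{i\in\mathcal I_\ell}
\{\widehat\Gamma_\ell(O_i)-\widehat\tau\}^2 .
\end{gather*}
Let $\varepsilon_q$, $\varepsilon_e$ and $\varepsilon_m$ be the errors of
$\widehat q$, $\widehat e$ and $\widehat m$ in $L_2(\Prob(\cdot\mid N=n))$,
maximized over folds, sizes, units and coordinates.

\begin{asm}[Nuisance estimation]\label{asm:est}
For constants $c'>0$ and $C<\infty$, and for every fold and $(j,n)$:
\begin{enumerate}[label=(\roman*)]
\item (Boundedness) $c'\le\widehat q_j\le1-c'$, $\widehat e_s(b)\ge c'$,
$\widehat p_j\ge c'$, $|\widehat m_a|\le C$ and $|\widehat\tau_j|\le C$.
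\item (Consistency) $\varepsilon_q+\varepsilon_e+\varepsilon_m=o_p(1)$.
\item (Nuisance convergence)
$\varepsilon_q^2+(\varepsilon_q+\varepsilon_e)\varepsilon_m=o_p(M^{-1/2})$ and
$(\widehat\E_n-\E_n)[\widehat q_j\widehat H_j]=o_p(1)$.
\end{enumerate}
\end{asm}

\begin{thm}[Asymptotic normality; Theorem~2 of \citealp{li2026}]\label{thm:an}
If Assumptions~\ref{asm:id} and~\ref{asm:est} hold, then for either effect
\[
\sqrt M(\widehat\tau-\tau^*)=\frac1{\sqrt M}\sum_{i=1}^M\varphi^*(O_i)+o_p(1)
\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \widehat V\to_p\sigma^2 .
\]
When $\sigma^2>0$, the interval
$\widehat\tau\pm z_{1-\gamma/2}(\widehat V/M)^{1/2}$ has limiting coverage
$1-\gamma$.
\end{thm}

The proof is in \ref{app:an}.

\begin{rem}[Double robustness under the type-B policy]\label{rem:dr}
For the type-B policy, $q_jH_j$ is linear in $q$ and equals its own tangent
plane. The first term on the right of the bias identity \eqref{eq:identity}
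then vanishes, so Theorem~\ref{thm:an} holds with $\varepsilon_q^2$ deleted
from Assumption~\ref{asm:est}(iii). The second term vanishes if either $m$ or
$(q,e)$ is correctly specified. This is the double robustness noted by
\citet{li2026}.
\end{rem}

\section{Discussion}
\label{sec:discussion}

The efficiency theory for both effects and both policies follows from the
regrouping \eqref{eq:merge}. Since its right-hand side is affine in $A$, its
conditional mean is a first-order Taylor polynomial, and its exponential
factorizes over units. The first fact gives the pathwise derivative and the
bias bound. The second gives efficiency under conditionally independent
assignment.

The argument keeps the limitations of the original results. Its constants
depend on $n_{\max}$ and on the overlap constant, so it does not treat growing
clusters or weak overlap. It also leaves the propensity scores and the outcome
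law unrestricted. In a smaller model, such as one that imposes exchangeability
of the units, the tilt in \ref{app:eif} may leave the model, and the bound may
be lower.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, Y., Kennedy, E.H., Balakrishnan, S., 2026.
On the equivalence between Neyman orthogonality and pathwise
differentiability. arXiv:2603.15817.

\bibitem[Chernozhukov et~al.(2018)]{dml2018}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C.,
Newey, W., Robins, J., 2018.
Double/debiased machine learning for treatment and structural parameters.
The Econometrics Journal 21, C1--C68.

\bibitem[Crump et~al.(2006)]{crump2006}
Crump, R.K., Hotz, V.J., Imbens, G.W., Mitnik, O.A., 2006.
Moving the goalposts: Addressing limited overlap in estimation of average
treatment effects by changing the estimand. Working paper.

\bibitem[Hudgens and Halloran(2008)]{hudgens2008}
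Hudgens, M.G., Halloran, M.E., 2008.
Toward causal inference with interference.
Journal of the American Statistical Association 103, 832--842.

\bibitem[Ibragimov and Has'minskii(1981)]{ih1981}
Ibragimov, I.A., Has'minskii, R.Z., 1981.
Statistical Estimation: Asymptotic Theory. Springer, New York.

\bibitem[Kennedy(2019)]{kennedy2019}
Kennedy, E.H., 2019.
Nonparametric causal effects based on incremental propensity score
interventions. Journal of the American Statistical Association 114, 645--656.

\bibitem[Kennedy(2022)]{kennedy2022}
Kennedy, E.H., 2022.
Semiparametric doubly robust targeted double machine learning: A review.
arXiv:2203.06469.

\bibitem[Kennedy et~al.(2023)]{kbw2023}
Kennedy, E.H., Balakrishnan, S., Wasserman, L., 2023.
Semiparametric counterfactual density estimation. Biometrika 110, 875--896.

\bibitem[Lee et~al.(2025)]{lee2025}
Lee, C., Zeng, D., Hudgens, M.G., 2025.
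Efficient nonparametric estimation of stochastic policy effects with clustered
interference. Journal of the American Statistical Association 120, 382--394.

\bibitem[Li and Matsushita(2026)]{li2026}
Li, J., Matsushita, Y., 2026.
Efficient difference-in-differences estimation under partial interference with
incremental propensity score policies. arXiv:2607.19925.

\bibitem[Luedtke(2024)]{luedtke2024}
Luedtke, A., 2024.
Simplifying debiased inference via automatic differentiation and probabilistic
programming. arXiv:2405.08675.

\bibitem[Sant'Anna and Zhao(2020)]{santanna2020}
Sant'Anna, P.H.C., Zhao, J., 2020.
Doubly robust difference-in-differences estimators.
Journal of Econometrics 219, 101--122.

\bibitem[Schmidt and Wikle(2026)]{schmidt2026}
Schmidt, T.M., Wikle, N.B., 2026.
Calibrated Bayesian inference for stochastic intervention effects.
arXiv:2608.02924.

\bibitem[van~der Vaart(1998)]{vdv1998}
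van der Vaart, A.W., 1998.
Asymptotic Statistics. Cambridge University Press, Cambridge.

\bibitem[Wang et~al.(2025)]{wang2025}
Wang, Y., Liu, Y., Yang, S., 2025.
Rate doubly robust estimation for weighted average treatment effects.
arXiv:2509.14502.

\end{thebibliography}

\appendix

\section{Notation}
\label{app:notation}

The symbols that recur in the proofs are listed below.

\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}lY@{}}
\toprule
Symbol & Meaning\\
\midrule
$Z$, $I_n$ & The pair $(X,N)$ and the indicator of $N=n$\\
$q$, $f$, $m$ & Vectors of propensity scores, assignment probabilities and
regressions of $\Delta Y_j$\\
$p_j$, $\tau_j$ & Treated share and unit-level effect at size $n$\\
$v$, $T_q$ & The weight in \eqref{eq:v} and its tangent plane at $q$\\
$B_j$ & Moment function for the numerator $\E_n[q_jH_j]$, in \eqref{eq:B}\\
$\E_t$, $S$ & Expectation under $\Prob_t$ and the score of the submodel\\
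$C$ & A finite constant, not necessarily the same at each occurrence\\
\bottomrule
\end{tabularx}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:id} (Identification)}
\label{app:id}

By Assumption~\ref{asm:id}(i)--(ii), $\Delta Y_j=D_j(A)$. Condition on
$A=(1,b)$ and $Z$. Then $D_j(1,b)$ has mean $m_{(1,b)}$. The two equations in
(iii) say that $D_j(0,b)$ and $D_j(0,\zero)$ have means $m_{(0,b)}$ and
$m_{(0,\zero)}$. Subtraction gives $\theta_b=d_b$, and so
$\tau_j(n)=\E_n[A_jH_j]/p_j=\E_n[q_jH_j]/p_j$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:eif} (Efficiency)}
\label{app:eif}

Fix $(j,n)$. Reading off the coefficient of $m_a$ gives
$q_jH_j=\langle v(q),m\rangle$, where
\begin{equation}\label{eq:v}
\begin{aligned}
v_a^{DATT}(q)&=q_j(2a_j-1)\,\pi_{a_{-j}}(q),\\
v_a^{SATT}(q)&=q_j(1-a_j)\bigl\{\pi_{a_{-j}}(q)-\one\{a_{-j}=\zero\}\bigr\}.
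\end{aligned}
\end{equation}
The denominators in \eqref{eq:policy} are at least $\min(1,\delta)$, so $v$ and
its first two derivatives are bounded on $[0,1]^n$. Let
$T_q(y)=v(q)+\sum_k(y_k-q_k)\partial_kv(q)$ be its tangent plane at $q$. By
\eqref{eq:merge}, $A_jH_j+G_j=\langle T_q(A),m\rangle$. By \eqref{eq:f},
$R_j=v_A(q)(\Delta Y_j-m_A)/f_A$. Hence, for true and fitted nuisances alike,
\begin{equation}\label{eq:B}
\varphi_j=\frac{B_j-A_j\tau_j}{p_j},\qquad
B_j=B_j(q,f,m)=\langle T_q(A),m\rangle+\frac{v_A(q)}{f_A}(\Delta Y_j-m_A).
\end{equation}
The two effects need not be distinguished again.

\begin{lem}[Bias identity]\label{lem:bias}
Let $\tilde q\in[0,1]^n$, $\tilde f$ and $\tilde m$ be functions of $Z$ with
$\tilde f_a\ge1/L$ and $|\tilde m|\le L$. Under any law $Q$ with integrable
$\Delta Y_j$ and nuisances $(q,f,m)$, on $\{N=n\}$,
\[
\bigl|\E_Q[B_j(\tilde q,\tilde f,\tilde m)\mid Z]-\langle v(q),m\rangle\bigr|
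\le C\bigl\{|q-\tilde q|^2+(|q-\tilde q|+|f-\tilde f|)\,|m-\tilde m|\bigr\},
\]
where $C$ depends only on $L$, $n$ and $\delta$.
\end{lem}

\begin{proof}
Since $T_{\tilde q}$ is affine and $\E_Q[A\mid Z]=q$,
\begin{multline}\label{eq:identity}
\E_Q[B_j(\tilde q,\tilde f,\tilde m)\mid Z]-\langle v(q),m\rangle\\
=\langle T_{\tilde q}(q)-v(q),\tilde m\rangle
+\sum_a\Bigl\{v_a(\tilde q)\frac{f_a}{\tilde f_a}-v_a(q)\Bigr\}(m_a-\tilde m_a).
\end{multline}
Taylor's theorem bounds the first term by $C|q-\tilde q|^2$. The expression in
braces equals
$v_a(\tilde q)(f_a-\tilde f_a)/\tilde f_a+v_a(\tilde q)-v_a(q)$, which is
bounded by $C(|f-\tilde f|+|q-\tilde q|)$.
\end{proof}

The next lemma is classical when $h_t$ does not depend on $t$
\citep[Chapter~I]{ih1981}.

\begin{lem}[Ordinary means]\label{lem:mean}
Along a regular submodel, if $(\E_t+\E)[h_t^2]=O(1)$, then
$(\E_t-\E)[h_t]=O(t)$. If also $h_t\to h$ in $\Prob$-probability, then
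$(\E_t-\E)[h_t]=t\,\E[hS]+o(t)$.
\end{lem}

\begin{proof}
In
\[
\frac{(\E_t-\E)[h_t]}{t}
=\int\frac{\sqrt{\rho_t}-\sqrt{\rho_0}}{t}\cdot
h_t(\sqrt{\rho_t}+\sqrt{\rho_0})\,d\lambda
\]
both factors are bounded in $L_2(\lambda)$, which proves the first claim.
Replacing the first factor by its limit costs $o(1)$ and leaves $\E[Sw_t]$,
where $w_t=h_t(1+\sqrt{\rho_t/\rho_0})/2$. Now $w_t$ is bounded in $L_2(\Prob)$
and tends to $h$ in probability. By Cauchy--Schwarz, $Sw_t$ is uniformly
integrable, so $\E[Sw_t]\to\E[Sh]$.
\end{proof}

We turn to the theorem. By Assumption~\ref{asm:id}(iv)--(v), we may take
$f_a^*\ge c^n$ and $|m_a^*|\le C_Y^{1/2}$ everywhere. Thus
$|B_j^*|\le C(1+|\Delta Y_j|)$ and $\varphi^*\in L_2(\Prob)$. Lemma~\ref{lem:bias}
at the truth gives $\E_n[B_j^*]=p_j^*\tau_j^*$, so $\E_n[\varphi_j^*]=0$ and
$\E[\varphi^*]=0$.

\medskip
\noindent\textbf{Step 1: the nuisances can be held fixed.}
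Take a regular submodel and put $\omega_t=I_n(|f_t-f^*|+|m_t-m^*|)$. As
$q_k=\sum_aa_kf_a$, we have $|q_t-q^*|\le n|f_t-f^*|$. Lemma~\ref{lem:bias},
with $Q=\Prob_t$ and the true nuisances as $(\tilde q,\tilde f,\tilde m)$, gives
\begin{equation}\label{eq:freeze}
\bigl|\E_t[I_nB_j^*]-\E_t[I_n\langle v(q_t),m_t\rangle]\bigr|
\le C\,\E_t\bigl[\omega_t|f_t-f^*|\bigr].
\end{equation}
We show that the right-hand side is $o(t)$. If $\mu_t=\E_t[U\mid V]$ and
$\kappa$ is a function of $V$, conditioning on $V$ gives
\begin{equation}\label{eq:sign}
\E_t\bigl[\kappa\,|\mu_t-\mu_0|\bigr]
=(\E_t-\E)\bigl[\kappa\,\sgn(\mu_t-\mu_0)\,(U-\mu_0)\bigr].
\end{equation}
First take $\kappa=I_n$, with $(U,V)$ equal to $(\one\{A=a\},Z)$ or
$(\Delta Y_j,(A,Z))$. The first claim of Lemma~\ref{lem:mean}, whose moment
condition holds by \eqref{eq:regular}, shows that $\E_t[I_n|\mu_t-\mu_0|]\to0$,
and then that $\E[I_n|\mu_t-\mu_0|]\to0$. Because $f_a^*\ge c^n$, it follows
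that $\E[\omega_t]\to0$. Next take $\kappa=\omega_t$ and
$(U,V)=(\one\{A=a\},Z)$. The integrand on the right of \eqref{eq:sign} is at
most $\omega_t$ in absolute value, so the second claim applies with $h=0$.
Summing over $a$ gives $\E_t[\omega_t|f_t-f^*|]=o(t)$.

\medskip
\noindent\textbf{Step 2: the quotient rule.}
By \eqref{eq:tau}, \eqref{eq:id} and Step~1,
\[
\tau(\Prob_t)=\sum_n\frac1n\sum_{j=1}^n
\E_t[I_n]\,\frac{\E_t[I_nB_j^*]}{\E_t[I_nA_j]}+o(t).
\]
Each of the three means has the form $\E_t[h]$ with $h$ fixed, so its derivative
at zero is $\E[hS]$ by Lemma~\ref{lem:mean}. Therefore
\[
\partial_t\tau(\Prob_t)\big|_{t=0}
=\sum_n\frac1n\sum_{j=1}^n
\E\Bigl[I_n\Bigl\{\tau_j^*+\frac{B_j^*-A_j\tau_j^*}{p_j^*}\Bigr\}S\Bigr]
=\E[(\varphi^*+\tau^*)S]=\E[\varphi^*S].
\]

\medskip
\noindent\textbf{Step 3: $\varphi^*$ is a limit of scores.}
By \eqref{eq:B}, $g=\E[\varphi^*\mid A,Z]$ is bounded and affine in $A$, say
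$g=\beta_0(Z)+\sum_k\beta_k(Z)A_k$. For bounded $u(O)$ with $\E[u\mid A,Z]=0$
and small $|t|$, define
\[
d\Prob_t=\frac{e^{tg}(1+tu)}{\E[e^{tg}]}\,d\Prob,
\qquad\text{so that}\qquad
\Prob_t(A=a\mid Z)\propto\prod_k(q_k^*e^{t\beta_k})^{a_k}(1-q_k^*)^{1-a_k}.
\]
This is a product, so $\Prob_t\in\mathcal M_{NP}$. The likelihood ratio is
$1+t(g+u)+O(t^2)$ uniformly, and the regressions
$\E[(1+tu)\Delta Y_j\mid A,Z]$ are uniformly bounded. The path is thus regular,
with score $g+u$. Truncating $\varphi^*-g$ and subtracting the conditional mean
given $(A,Z)$ produces such functions $u$ that converge to $\varphi^*-g$ in
$L_2(\Prob)$. Hence $\varphi^*$ is a limit of scores, and by Step~2 it is the
EIF. The ratios $(\E[\varphi^*S])^2/\E[S^2]$ are at most $\E[(\varphi^*)^2]$
and approach this value as $S\to\varphi^*$, which gives the bound.

The unit-level assertion is the same argument under the law given $N=n$, with a
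single $j$ in place of the average. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:an} (Asymptotic normality)}
\label{app:an}

We combine Lemma~\ref{lem:bias} with the cross-fitting argument of
\citet{dml2018}. Fix a fold $\ell$, let expectations be conditional on its
training data, and put $\Lambda_\ell=\widehat\Gamma_\ell-\tau^*-\varphi^*$.
Define $\widehat f$ from $(\widehat q,\widehat e)$ by \eqref{eq:f}. Then
$\widehat f_a\ge(c')^2$, and the $L_2$ error of $\widehat f_a$ is at most
$\varepsilon_q+\varepsilon_e$.

\medskip
\noindent\textbf{Step 1: the mean of $\Lambda_\ell$.}
As a sample frequency, $\widehat p_j=p_j^*+O_p(M^{-1/2})$. Truncation at $c'$
cannot increase this error, since Assumption~\ref{asm:est}(i)--(ii) forces
$p_j^*\ge c'$. Because $v$ is bounded and Lipschitz, Assumption~\ref{asm:est}
gives
$\widehat p_j\widehat\tau_j=\E_n\langle v(\widehat q),\widehat m\rangle+o_p(1)
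\to_pp_j^*\tau_j^*$, so $\widehat\tau_j\to_p\tau_j^*$. By \eqref{eq:B},
\[
\widehat p_j\bigl\{\E_n[\widehat\tau_j+\widehat\varphi_j]-\tau_j^*\bigr\}
=(\widehat p_j-p_j^*)(\widehat\tau_j-\tau_j^*)
+\E_n\bigl[B_j(\widehat q,\widehat f,\widehat m)-\langle v(q^*),m^*\rangle\bigr].
\]
The first term is $o_p(M^{-1/2})$. Lemma~\ref{lem:bias} with $Q=\Prob$ and
Cauchy--Schwarz bound the second by
$C\{\varepsilon_q^2+(\varepsilon_q+\varepsilon_e)\varepsilon_m\}$. Averaging
over $(j,n)$ yields $\E[\Lambda_\ell]=o_p(M^{-1/2})$.

\medskip
\noindent\textbf{Step 2: the second moment of $\Lambda_\ell$.}
For a large constant $L$, the true and fitted values of $(q,f,m,p_j,\tau_j)$
lie in the convex set where $q\in[0,1]^n$, $f_a,p_j\ge1/L$ and
$|m|,|\tau_j|\le L$. On this set, \eqref{eq:B} shows that the gradient of
$\tau_j+\varphi_j$ in these arguments is bounded by $C(1+|\Delta Y_j|)$. The
estimation errors are functions of $Z$ and tend to zero in $L_2$, in
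probability. Since $\E[\Delta Y_j^2\mid Z]\le C_Y$, we obtain
$\E[\Lambda_\ell^2]=o_p(1)$.

\medskip
\noindent\textbf{Step 3: the limit law and the variance.}
The conditional second moment of
$M^{-1/2}\sum_{i\in\mathcal I_\ell}\Lambda_\ell(O_i)$ is at most
$\E[\Lambda_\ell^2]+M(\E[\Lambda_\ell])^2=o_p(1)$. Markov's inequality and a sum
over the $K$ folds give the linear expansion, and the central limit theorem
gives the normal limit. Finally, the triangle inequality in $\mathbb R^M$ gives
\[
\Bigl|\widehat V^{1/2}-\Bigl\{\frac1M\sum_{i=1}^M\varphi^*(O_i)^2\Bigr\}^{1/2}\Bigr|
\le\Bigl\{\frac1M\sum_\ell\sum_{i\in\mathcal I_\ell}\Lambda_\ell(O_i)^2\Bigr\}^{1/2}
+|\widehat\tau-\tau^*|.
\]
The right-hand side is $o_p(1)$ by Step~2, Markov's inequality and the
expansion. The law of large numbers then gives $\widehat V\to_p\sigma^2$, and
Slutsky's theorem gives the coverage statement. \hfill$\square$

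\end{document}
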